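# Identification of Sunk Costs with Unknown Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov correlated equilibrium lets a firm know anything about current payoff shocks, but nothing about future ones. We ask how large the sunk cost of entry can be, given the entry and exit rates, once this restriction is dropped. For a single firm in a stationary environment, with i.i.d. shocks from a known log-concave distribution, we find the sharp upper bound in the limit as the discount factor tends to one. We then let turnover $\nu$ tend to zero, holding the share of active periods fixed. If the discount rate is negligible relative to $\nu$, the bound grows like $\nu^{-1/2}$ rather than logarithmically, and is asymptotically twice the estimate obtained under perfect foresight. If $\nu$ is negligible relative to the discount rate, the bound is asymptotically equal to that estimate. Both results hold even if the firm is known to observe its current shock. If the firm need not observe its shocks, sunk costs of the same order are consistent with exactly Markov data.

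## 1 Introduction

This paper studies what entry and exit rates reveal about sunk costs when the analyst does not know what a firm knows about its future. Let

$$a_t(\alpha+\varepsilon_t)-c\,a_t(1-a_{t-1})\tag{1}$$

be the flow payoff, where $a_t\in\{0,1\}$ indicates activity, $\alpha$ is mean profit, $\varepsilon_t$ is an i.i.d. shock, and $c$ is the sunk cost. The standard approach assumes that the firm learns $\varepsilon_t$ exactly at date $t$, which point identifies $c$ (Rust, 1987; Hotz and Miller, 1993).

Hara, Ito, and Koh (2025), henceforth HIK, weaken this assumption. Their *Markov correlated equilibrium* allows arbitrary signals about the shocks of the current period. They set aside information that crosses periods, which they regard as typically infeasible to handle in empirical work. Yet a firm paying a sunk cost cares mainly about later profits, and it may well hear of a new office building or an expiring lease in advance. The issue arises even without rivals, and HIK's main Markov correlated equilibrium specifications take their entry cost from markets with a single potential entrant.

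We show that the largest sunk cost consistent with unknown foresight can be found, and that it can be of a different order of magnitude. Suppose that shocks are standard logistic and that the entry and exit probabilities both equal $p<1/2$. The standard estimate is $2\ln((1-p)/p)$, and every sunk cost in HIK's fully robust identified set is at most $2\ln(1/p)+2$. With unknown foresight, the sharp upper bound $\bar c$ satisfies

$$\frac{2\pi}{\sqrt{3p}}-2.38\ \le\ \lim_{\delta\to1}\bar c\ \le\ \frac{2\pi}{\sqrt{3p}}-2,\tag{2}$$

where $\delta$ is the discount factor. At $p=1/60$ the three numbers are about 8, 10, and 26.

Our main results concern a single firm, stationary information, and log-concave shocks. Theorem 2 gives the exact limit of $\bar c$ as $\delta\to1$ whenever activity is positively autocorrelated. Theorems 3 and 4 treat rare turnover. The bound is asymptotically *twice* the perfect-foresight estimate when the discount rate is negligible relative to turnover, and *equal* to it in the opposite case. These two conclusions survive if the firm is known to observe its current shock, the assumption that gives point identification in the absence of foresight.

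The extreme information structure is simple. An adviser sees all shocks and solves the firm's problem with a smaller sunk cost $h$. The firm learns only the adviser's current valuation of incumbency and its own past shocks. Roughly, the adviser recommends a spell of activity when the spell is worth at least $h$, while the firm is willing to pay what such a spell is worth on average. For a patient firm with rare turnover, this average is $2h$. The main step is to show that the firm also obeys at all dates between switches.

These bounds use only the entry and exit rates. Theorem 5 shows that, if the firm need not observe its shocks, longer histories need not change the order of magnitude. Theorem 6 gives bounds for games, which we do not claim are sharp.

#### Related Literature

The closest paper is HIK, which builds on Bergemann and Morris (2016) and on static work such as Magnolfi and Roncoroni (2023) and Gualdani and Sinha (2024). Makris and Renou (2023) and de Oliveira and Lamba (2025) characterize behavior under arbitrary dynamic information in finite problems, through obedience constraints or deviation rules defined on entire histories. The latter also apply their characterization to partial identification. We solve such a problem for the infinite-horizon entry and exit model, with a known shock distribution.

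Moment inequalities also bound entry costs without specifying information sets (Pakes, Porter, Ho, and Ishii, 2015; Morales, Sheu, and Zahler, 2019). They use measured profits and restrict selection on the unmeasured component. Here that selection is the object to be bounded. Our question also differs from that of separating state dependence from persistent heterogeneity (Heckman, 1981), since our shocks remain i.i.d.

Several ingredients are known. The band of inaction is familiar from Dixit (1989), and pooling news until a receiver is indifferent is the device of Kamenica and Gentzkow (2011). The undiscounted perfect-foresight problem is the ground-state problem of a random-field Ising chain, whose square-root scaling goes back to Imry and Ma (1975). For Brownian motion, Neveu and Pitman (1989) show that swings between successive $h$-extrema have mean height $2h$, and Łochowski and Miłoś (2013, Fact 11) compute the long-run value with drift. Our contribution is to optimize over all information structures subject to obedience and to the observed choice probabilities.

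Section 2 develops the theory. Section 3 gives the identification results. Section 4 treats Markov data and games, and Section 5 concludes. Appendix A contains the proofs.

## 2 Theory of Entry and Exit with Foresight

### 2.1 Setup

Time is indexed by $t\in\mathbb Z$. The firm has payoff (1), with $\alpha\in\mathbb R$ and $c\ge0$, and discount factor $\delta\in[0,1)$. We call $\rho=1-\delta$ the discount rate.

**Assumption 1 (Shocks).** The shocks are i.i.d. with mean zero, variance $\sigma^2$, and a positive log-concave density $f$ on $\mathbb R$.

We maintain this assumption throughout. It covers the normal and logistic specifications of HIK, before discretization.

An *information structure* is a process of signals $\tau_t$, with values in a Polish space, such that $(\tau_t,\varepsilon_t)$ is stationary. Signals may depend on past, present, and future shocks in any way, but not on the firm's actions. At date $t$ the firm knows $\mathcal F_t=\sigma(\tau_s:s\le t)$, and $\mathbb E_t$ denotes expectation given $\mathcal F_t$. Randomization devices count as signals.

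A *plan* is an adapted $\{0,1\}$-valued process that is jointly stationary with signals and shocks. It is *optimal* if, at each date and given $a_{t-1}$, it maximizes the conditional expected discounted payoff among all adapted continuations. Write $\Delta a_t=a_t-a_{t-1}$. The *turnover* of a plan is $\Pr(\Delta a_t=1)$, which equals $\Pr(\Delta a_t=-1)$. We use the notation

$$Z_t=\sum_{s\ge0}\delta^s\varepsilon_{t+s},\qquad Z^n_t=\sum_{s=0}^{n-1}\delta^s\varepsilon_{t+s},\qquad [y]_c=\min\{\max\{y,0\},c\}.$$

For a random variable $X$ with a positive density, define the upper quantile $u_X(s)$ by $\Pr(X>u_X(s))=s$. Let $\mathrm{ES}_s(X)=\mathbb E[X\mid X>u_X(s)]$. This is the largest conditional mean of $X$ on any event of probability $s$.

### 2.2 Optimal Plans

Let $e(a)=\mathbb E[a_t\varepsilon_t]$, and let $U(a)$ be the expectation of (1).

**Lemma 1 (Threshold characterization).** *For every information structure, the recursion*

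$$Y_t=\mathbb E_t[\alpha+\varepsilon_t+\delta D_{t+1}],\qquad D_t=[Y_t]_c\tag{3}$$

*has a unique stationary integrable solution.*

*(i) A plan is optimal if and only if, almost surely, $a_t=1$ when $Y_t>c(1-a_{t-1})$ and $a_t=0$ when $Y_t<c(1-a_{t-1})$.*

*(ii) If $a$ is optimal and $a'$ is any plan, then $U(a)\ge0$ and $U(a')\le U(a)+\rho c$.*

Here $D_t$ is the value of being an incumbent. The next result removes this unobserved value from the problem.

**Theorem 1 (Present-value bound).**

*(i) Every optimal plan with turnover $\nu$ satisfies $c\nu\le\mathbb E[\Delta a_tZ_t]$. When $\nu>0$, this reads*

$$c\le \mathbb E[Z_t\mid\text{entry at }t]-\mathbb E[Z_t\mid\text{exit at }t].\tag{4}$$

*(ii) Suppose that $-k_0\le\mathbb E_tZ_t\le k_1$ for constants $k_0,k_1$. Any plan that enters only when $\mathbb E_tZ_t=k_1$, and exits only when $\mathbb E_tZ_t=-k_0$, is optimal for $(\alpha,c)=(\rho k_0,\,k_0+k_1)$.*

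Suppose foresight is limited to $K$ periods, so that $\mathcal F_t$ is independent of the shocks after $t+K$. Then (4) gives $c\le\mathrm{ES}_\nu(Z^{K+1})+\mathrm{ES}_\nu(-Z^{K+1})$. For fixed $K$, this is $O(\ln(1/\nu))$ uniformly in $\delta$. Faster growth therefore requires news about the distant future.

### 2.3 Perfect Foresight

Under *perfect foresight* the firm knows all shocks. We denote the parameters by $(b,h)$ in this case, so that (3) becomes

$$Y_t=b+\varepsilon_t+\delta D_{t+1},\qquad D_t=[Y_t]_h.\tag{5}$$

The solution $Y_t$ is a function of $(\varepsilon_s)_{s\ge t}$ and has a positive density. The optimal plan is active at $t$ exactly when the latest $s\le t$ with $Y_s\notin[0,h]$ has $Y_s>h$.

**Lemma 2 (A clairvoyant adviser is obeyed).** *Let $h>0$, $k_1=\mathbb E[Z_t\mid Y_t>h]$, and $k_0=-\mathbb E[Z_t\mid Y_t<0]$. Under the signals $\tau_t=(\varepsilon_{t-1},D_t)$, the perfect-foresight plan for $(b,h)$ satisfies the conditions of Theorem 1(ii). Moreover, $k_0+k_1\ge h$.*

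Thus the same behavior is optimal for a clairvoyant firm with sunk cost $h$ and for a less informed firm with sunk cost $k_0+k_1$.

## 3 Foresight-Robust Identification

### 3.1 Setup

As in HIK, the analyst identifies the model from conditional choice probabilities.

**Assumption 2 (Data).** The analyst knows $f$, $\delta$, and

$$p=\Pr(a_t=1\mid a_{t-1}=0),\qquad q=\Pr(a_t=0\mid a_{t-1}=1),$$

where $p,q>0$ and $p+q<1$.

Equivalently, the analyst knows the share of active periods $\mu=p/(p+q)$ and the turnover $\nu=pq/(p+q)$, with $0<\nu<\mu(1-\mu)$.

**Definition 1 (Sharp upper bounds).** Let $\bar c^{\,\mathrm{null}}$ be the supremum of all $c$ such that, for some $\alpha$ and some information structure, an optimal plan has choice probabilities $(p,q)$. Define $\bar c^{\,\mathrm{own}}$ in the same way, requiring that $\varepsilon_t$ be $\mathcal F_t$-measurable.

These correspond to the two baselines of HIK: no minimal information, and knowledge of one's own current shock. Clearly $\bar c^{\,\mathrm{own}}\le\bar c^{\,\mathrm{null}}$. When signals concern only the current period, the respective bounds are

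$$c^{\mathrm{MCE}}=\mathrm{ES}_p(\varepsilon)+\mathrm{ES}_q(-\varepsilon)\qquad\text{and}\qquad c^{\mathrm{std}}=u_\varepsilon(p)+u_{-\varepsilon}(q).$$

The second is the usual inversion of choice probabilities. The first follows by adding HIK's obedience conditions for entry and for exit, in which the continuation values cancel. It is attained by the case $r=1$ of Theorem 5.

**Lemma 3 (Existence of a fit).** *Fix an information structure in which $\varepsilon_t$ is $\mathcal F_t$-measurable. For some $(\alpha,c)$, an optimal plan has choice probabilities $(p,q)$. The plan may use additional randomization that leaves beliefs about signals and shocks unchanged. Under perfect foresight no randomization is needed, and $c>0$.*

A *perfect-foresight estimate* is any pair $(b,h)$ whose perfect-foresight plan has choice probabilities $(p,q)$. Our results hold for every such pair. Note that $h\le\bar c^{\,\mathrm{own}}$.

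### 3.2 The Sharp Bound for a Patient Firm

Let $W(b,h)$ be the supremum of $\mathbb E[a_t(b+\varepsilon_t)-h(\Delta a_t)^+]$ over all $\{0,1\}$-valued processes that are jointly stationary with the shocks. It is the long-run average profit of a clairvoyant firm, and it is convex. Define

$$J=\inf_{b\in\mathbb R,\ h\ge0}\{W(b,h)-\mu b+\nu h\}.\tag{6}$$

**Theorem 2 (Sharp bound).** *Under Assumptions 1 and 2, $J\le\sigma\sqrt{2\nu}$ and*

$$\frac{J}{\nu+2\rho}\ \le\ \bar c^{\,\mathrm{null}}\ \le\ \frac{J}{\nu-\rho},$$

*where the right inequality requires $\rho<\nu$. In particular, $\lim_{\delta\to1}\bar c^{\,\mathrm{null}}=J/\nu$. The left inequality holds even if the firm must observe each shock one period later.*

The search over information structures thus reduces to a convex program in two variables. The proof shows that $W(b,h)=\mathbb E(Y_t-h)^+$, where $Y$ solves (5) with $\delta=1$. The objective can therefore be evaluated by simulating one scalar Markov chain.

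### 3.3 Properties of the Bound under Rare Turnover

We now hold $f$ and $\mu$ fixed and let $(\nu,\delta)$ vary. The symbol $\sim$ means that the ratio tends to one.

**Theorem 3 (Twice the perfect-foresight estimate).** *Suppose $\nu\to0$ and $\rho/\nu\to0$. Let $(b,h)$ be a perfect-foresight estimate, and let $y$ solve $\coth y-y/\sinh^2y=2\mu-1$. Then*

$$\bar c^{\,\mathrm{null}}\ \sim\ \bar c^{\,\mathrm{own}}\ \sim\ 2h\ \sim\ \frac{y}{\sinh y}\,\sigma\sqrt{\frac2\nu}.$$

*For $\mu=1/2$, read $y=0$ and $y/\sinh y=1$.*

Without foresight, rare entry is explained by a single large shock, so the tail of $f$ determines the estimate. With foresight it can be explained by a long run of mildly favorable shocks, and only the variance matters in the limit.

**Theorem 4 (Discounting removes the factor two).** *Suppose $\nu/\rho\to0$, as when $\delta$ is fixed and $\nu\to0$. Let $(b,h)$ be a perfect-foresight estimate. Then*

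$$\bar c^{\,\mathrm{null}}\ \sim\ \bar c^{\,\mathrm{own}}\ \sim\ h\ \sim\ u_Z(\nu/\rho)+u_{-Z}(\nu/\rho).$$

This is the standard inversion formula with the present value of shocks in place of the current shock, and with turnover measured per $1/\rho$ periods. For normal shocks and fixed $\delta$, the bound is asymptotically $c^{\mathrm{std}}/\sqrt{1-\delta^2}$. At $\delta=0.9$ the factor is about 2.29, whereas $c^{\mathrm{MCE}}/c^{\mathrm{std}}\to1$.

### 3.4 Numerical Example

**Corollary 1 (Logistic shocks).** *If shocks are standard logistic and $p=q<1/2$, then $\bar c^{\,\mathrm{null}}$ satisfies (2).*

**Table 1: Largest sunk cost consistent with the entry and exit rates**

| $p=q$ | $c^{\mathrm{std}}$ | $c^{\mathrm{MCE}}$ | $\lim_{\delta\to1}\bar c^{\,\mathrm{null}}$ |
|---|---|---|---|
| 1/10 | 4.39 | 6.50 | between 9.09 and 9.48 |
| 1/60 | 8.16 | 10.17 | between 25.72 and 26.10 |
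| 1/1000 | 13.81 | 15.81 | between 112.34 and 112.72 |

The middle row is chosen so that the standard estimate is close to HIK's single-player estimate of 8.165. It is not a re-estimation of their model, which has covariates and sets $\delta=0.9$.

## 4 Markov Data and Dynamic Games

### 4.1 Exactly Markov Data

The adviser's plan need not be a Markov chain, so one might hope to exclude large sunk costs by verifying that the data are Markov. The following construction shows that this fails when the firm need not observe its shocks.

Each date is a *review date* with probability $r\in[p+q,1]$, independently of other dates and of the shocks. Suppose there is a review at $t$ and the next is at $t+n$. The firm receives the message $+$ if $Z^n_t>u_{Z^n}(p/r)$, the message $-$ if $-Z^n_t>u_{-Z^n}(q/r)$, and the message $0$ otherwise. It is not told $n$, and it learns nothing else. Let

$$C(r)=\sum_{n\ge1}r(1-r)^{n-1}\left\{\mathrm{ES}_{p/r}(Z^n)+\mathrm{ES}_{q/r}(-Z^n)\right\}.$$

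**Theorem 5 (Foresight can leave the data Markov).** *The plan that enters on $+$ and exits on $-$ is a Markov chain with choice probabilities $(p,q)$. For every $\delta$, it is optimal for $c=C(r)$ and some $\alpha$. In the regime of Theorem 3,*

$$C(p+q)\sim\frac{\sigma\,e^{-z^2/2}}{\sqrt{8\mu(1-\mu)\nu}},$$

*where $z$ is the $\mu$-quantile of the standard normal distribution. In the regime of Theorem 4, $\sup_rC(r)\sim\bar c^{\,\mathrm{null}}$.*

At $\mu=1/2$, exactly Markov data thus support asymptotically at least half of the bound in Theorem 3.

### 4.2 Games

Let there be $I$ firms with independent shock sequences, each satisfying Assumption 1. Actions are public. In (1), replace $\alpha$ by $\alpha_i+\gamma_i(a_{-i,t})$, where the competitive effect is normalized so that $0\le\gamma_i\le\Gamma_i$. The public state is $x_t=a_{t-1}$.

**Theorem 6 (Entry games).**

*(i) Consider a perfect Bayesian equilibrium in which actions and shocks are jointly stationary. Signals may be private, correlated, and dependent on past actions. Let $J_i$ be (6) evaluated at firm $i$'s $(\mu_i,\nu_i)$. If $\rho<\nu_i$, then $c_i\le(J_i+\Gamma_i)/(\nu_i-\rho)$.*

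*(ii) Suppose the data form a Markov chain in which actions are independent given the state. Suppose the entry and exit probabilities satisfy $p_i(x)\le p_i$ and $q_i(x)\le q_i$, where $p_i,q_i>0$ and $p_i+q_i<1$. Let $C_i$ be the function $C$ for $(p_i,q_i)$, and take $r_i\in[p_i+q_i,1]$. For some $(\alpha_i)$ and some information structure, this chain is an equilibrium outcome of the game with $\gamma_i=0$ and $c_i=C_i(r_i)$. Strategies depend only on the public state and the current private signal.*

Part (i) with $I=1$ shows that the upper bound in Theorem 2 also covers signals that depend on the firm's actions.

## 5 Conclusion

Robustness to information about current shocks does not deliver robustness to information about future shocks. For a single patient firm, the sharp bound on the sunk cost under unknown foresight solves a two-variable convex program. Under rare turnover it is asymptotically two times or one times the perfect-foresight estimate, according to whether the discount rate or turnover vanishes faster.

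Several questions remain open. We have not determined the exact bound at fixed $(\nu,\delta)$, its asymptotic constant when $\rho$ and $\nu$ are comparable, or the lower end of the identified set. Nor have we found the best constant for exactly Markov data in the regime of Theorem 3, or sharp bounds with nonzero competitive effects.

## Appendix A: Proofs

We use standard facts about log-concave distributions on the line (see Saumard and Wellner, 2014). The class is closed under independent sums and nondegenerate weak limits. Densities are bounded and have exponentially bounded tails. Survival functions and their tail integrals are log-concave. For $y_2>y_1$, the ratio $f(y_2-x)/f(y_1-x)$ is nondecreasing in $x$. Finally, $\Pr(X>\mathbb EX)\ge1/e$ (Grünbaum, 1960).

Throughout, $R_t=Y_t-D_t$, with positive and negative parts $R_t^\pm$.

### A.1 Proof of Lemma 1

The map defining (3) is a $\delta$-contraction in $L^1$, which gives existence and uniqueness. Let $V_t(z)$ be the value at $t$ when $a_{t-1}=z$, and put $Y_t=\mathbb E_t[\alpha+\varepsilon_t+\delta V_{t+1}(1)-\delta V_{t+1}(0)]$. Bellman's equation is

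$$V_t(z)=\delta\mathbb E_tV_{t+1}(0)+(Y_t-c(1-z))^+.$$

Hence $V_t(1)-V_t(0)=[Y_t]_c$, so $Y$ solves (3), and (i) follows.

For any real $Y_t$ and any actions,

$$a_t\{Y_t-c(1-a_{t-1})\}\le(Y_t-c)^++a_{t-1}[Y_t]_c,\tag{A.1}$$

with equality exactly under the rule in (i). Taking expectations and using (3) and stationarity gives

$$U(a)\le\mathbb E(Y_t-c)^++\rho\,\mathbb E[a_tD_{t+1}],\tag{A.2}$$

with equality for optimal plans. Since $0\le D_{t+1}\le c$, (ii) follows. ∎

### A.2 Proof of Theorem 1

(i) Define the adapted multiplier

$$\lambda_t=\sum_{j\ge0}\delta^j\Delta a_{t-j}=a_t-\rho\sum_{j\ge1}\delta^{j-1}a_{t-j}.$$

It has mean zero and satisfies $\lambda_t-\delta\lambda_{t-1}=\Delta a_t$. It is nonnegative when $a_t=1$ and nonpositive when $a_t=0$. By Lemma 1, $R_t>0$ forces $a_t=1$ and $R_t<0$ forces $a_t=0$, so $\lambda_tR_t\ge0$. Also, $D_t=c$ at an entry and $D_t=0$ at an exit. By stationarity and (3),

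$$\mathbb E[\Delta a_tZ_t]=\mathbb E[\lambda_t(\alpha+\varepsilon_t)]=\mathbb E[\lambda_t(Y_t-\delta D_{t+1})]=\mathbb E[\lambda_tR_t]+\mathbb E[\Delta a_tD_t]\ge c\nu.$$

(ii) The process $Y_t=k_0+\mathbb E_tZ_t$ lies in $[0,c]$. It solves (3) because $Z_t=\varepsilon_t+\delta Z_{t+1}$ and $\alpha=\rho k_0$. By Lemma 1, not switching is always optimal, entry is optimal when $Y_t=c$, and exit is optimal when $Y_t=0$. ∎

### A.3 Proof of Lemma 2

Equation (5) gives $b+\varepsilon_t=Y_t-\delta Y_{t+1}+\delta R_{t+1}$. Discounting and summing,

$$Z_t+b/\rho=Y_t+\sum_{s\ge1}\delta^sR_{t+s}.\tag{A.3}$$

The process $Y$ is Markov in reverse time, and therefore also in forward time. Given $Y_t=y$, the law of $Y_{t+1}$ is proportional to

$$f(y-b-\delta[y']_h)\,\Pr(Y_{t+1}\in dy').$$

By log-concavity, this family has a monotone likelihood ratio in $y$. The forward kernel therefore maps nondecreasing functions to nondecreasing functions. Since $R_{t+s}$ is a nondecreasing function of $Y_{t+s}$, each $\mathbb E[R_{t+s}\mid Y_t=y]$ is nondecreasing in $y$. Let $\zeta(y)=\mathbb E[Z_t\mid Y_t=y]$. By (A.3), $\zeta(y)-y$ is nondecreasing. Consequently,

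$$-k_0\le\zeta(0)\le\zeta(y)\le\zeta(h)\le k_1\quad\text{for }y\in[0,h],\qquad k_0+k_1\ge h.$$

By (5), all earlier $D_s$ are functions of $D_t$ and $(\varepsilon_s)_{s<t}$. These shocks are independent of $(D_t,Z_t)$, so $\mathbb E_tZ_t=\mathbb E[Z_t\mid D_t]$. This equals $k_1$ if $D_t=h$, $-k_0$ if $D_t=0$, and $\zeta(D_t)$ otherwise. Up to null sets, the plan is a function of $(D_s)_{s\le t}$ that enters only when $D_t=h$ and exits only when $D_t=0$. ∎

### A.4 Proof of Lemma 3

*Step 1: No ties.* Suppose $Y_t$ is atomless for every $(\alpha,c)$, as under perfect foresight. Since $\alpha+\varepsilon_t\le Y_t\le\alpha+\varepsilon_t+c$, there is almost surely a latest $s\le t$ with $Y_s\notin[0,c]$, and it determines the optimal $a_t$. By contraction, $Y$ is Lipschitz in $(\alpha,c)$ in the supremum norm. Hence the share of active periods $\tilde\mu(\alpha,c)$ and the turnover $\tilde\nu(\alpha,c)$ are continuous.

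Choose $L>\mathbb E|Z_t|/\nu$. Theorem 1 gives $\tilde\nu(\alpha,L)<\nu$ for all $\alpha$. By the bounds on $Y_t$, we can choose $M$ with $\tilde\mu(-M,c)<\mu<\tilde\mu(M,c)$ for all $c\in[0,L]$. At $c=0$ actions are i.i.d., so $\tilde\nu=\tilde\mu(1-\tilde\mu)$. The function

$$g=\tilde\nu-\nu+(1-c/L)\,|\tilde\mu-\mu|$$

is therefore at least $\mu(1-\mu)-\nu>0$ at $c=0$, and it is negative at $c=L$. The Poincaré–Miranda theorem gives a common zero of $\tilde\mu-\mu$ and $g$ in $[-M,M]\times[0,L]$. There $\tilde\mu=\mu$, $\tilde\nu=\nu$, and $c>0$.

*Step 2: The general case.* For $\eta\in(0,1]$, add $\eta\xi_t$ to the shock, where the $\xi_t$ are i.i.d. standard normal, independent of everything else, and observed at $t$. The contraction preserves processes of the form $\eta\xi_t$ plus an $\mathcal F_t$-measurable variable, so the solution $Y^\eta_t$ is atomless. Step 1 gives parameters in a rectangle independent of $\eta$, and plans $a^\eta$ with choice probabilities $(p,q)$.

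Along a subsequence $\eta\to0$, the parameters converge to some $(\alpha,c)$, $Y^\eta_t$ converges in $L^1$ to the corresponding $Y_t$, and the law of $(\tau,\varepsilon,a^\eta)$ converges weakly. The law of $(\tau,\varepsilon)$ is fixed. Approximation by continuous functions thus shows that $\mathbb E[\phi(\tau,\varepsilon)\psi(a^\eta)]$ converges for every integrable $\phi$ and every $\psi$ depending on finitely many actions.

The limit is therefore stationary, has choice probabilities $(p,q)$, and satisfies (A.1) with equality. It also inherits the conditional independence of $(a_s)_{s\le t}$ and $(\tau,\varepsilon)$ given $\mathcal F_t$. Adding $a_t$ to the signal leaves beliefs, and hence $Y$, unchanged. The limit plan is optimal by Lemma 1. ∎

### A.5 Proof of Theorem 2

We first record a variance bound, similar in spirit to Doob's upcrossing inequality.

**Lemma 4.** *Let $m_t$ be a time-invariant, square-integrable function of $(\varepsilon_s)_{s\ge t}$ with mean zero given $(\varepsilon_s)_{s>t}$. Let $a$ be a $\{0,1\}$-valued process with turnover $\nu$, jointly stationary with the shocks. Then $\mathbb E[a_tm_t]\le h\nu+\mathbb Em_t^2/(2h)$ for all $h>0$, and so $\mathbb E[a_tm_t]\le(2\nu\,\mathbb Em_t^2)^{1/2}$.*

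*Proof.* Put $D_{T+1}=0$, $Y_t=m_t+D_{t+1}$, and $D_t=[Y_t]_h$ for $t\le T$. Summing (A.1),

$$\sum_{t=1}^T\{a_tm_t-h(\Delta a_t)^+\}\le h+\sum_{t=1}^T(Y_t-h)^+.$$

Moreover, $2h\,\mathbb E(Y_t-h)^+\le\mathbb EY_t^2-\mathbb ED_t^2=\mathbb Em_t^2+\mathbb ED_{t+1}^2-\mathbb ED_t^2$. Sum over $t$, divide by $T$, and let $T\to\infty$. ∎

Taking $m_t=\varepsilon_t$ gives $W(0,h)\le\sigma^2/(2h)$, and so $J\le\sigma\sqrt{2\nu}$.

Recursion (5) also has a stationary solution at $\delta=1$. Indeed, whenever $|b+\varepsilon_t|>h$, the variable $Y_t$ lies outside $[0,h]$ and $D_t$ does not depend on $D_{t+1}$. The derivation of (A.2) applies with $\rho=0$, with equality for the threshold plan. Thus

$$W(b,h)=\mathbb E(Y_t-h)^+=\mathbb ER_t^+\qquad(\delta=1).\tag{A.4}$$

*Upper bound.* Let $a$ be optimal and fit the data. By (6), $e(a)\le J$. Lemma 1(ii) with $a'\equiv1$ shows that $U(a)=\mu\alpha+e(a)-c\nu$ is at least $0$ and at least $\alpha-\rho c$. Averaging these inequalities with weights $1-\mu$ and $\mu$ gives $c(\nu-\rho)\le e(a)\le J$.

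*Lower bound.* Take a perfect-foresight estimate $(b,h)$, with plan $a$. Under perfect foresight, any process in the definition of $W$ can be added to the signals without changing $Y$. Lemma 1(ii) therefore gives

$$J\le W(b,h)-\mu b+\nu h\le e(a)+\rho h.\tag{A.5}$$

By Lemma 2 and Theorem 1(ii), the same plan is optimal for $c'=k_0+k_1\ge h$ under signals that reveal past shocks, and $\mathbb E[\Delta a_tZ_t]=\nu c'$. Since $Z_t-Z_{t+1}=\varepsilon_t-\rho Z_{t+1}$, every plan satisfies

$$e(a)=\mathbb E[\Delta a_tZ_t]+\rho\,\mathbb E[a_tZ_{t+1}].\tag{A.6}$$

Here $\mathbb E_{t+1}Z_{t+1}\in[-k_0,k_1]$, and $k_0,k_1\ge0$ because $Z$ has mean zero. Hence $|e(a)-\nu c'|\le\rho c'$. With (A.5), this gives $J\le(\nu+2\rho)c'$. ∎

### A.6 Proof of Theorem 3

*Step 1: The limit of $W$.* Fix $\beta\ne0$ and $\kappa>0$. Put $b=\sigma\beta\sqrt\nu$ and $h=\sigma\kappa/\sqrt\nu$, and consider (5) with $\delta=1$. Expanding the cumulant function of $\varepsilon$ shows that, for small $\nu$, the equation $\mathbb Ee^{-\theta(b+\varepsilon)}=1$ has a root $\theta\sim2b/\sigma^2$. Stationarity gives $\mathbb EY=b+\mathbb ED$ and $\mathbb Ee^{-\theta Y}=\mathbb Ee^{-\theta D}$, that is,

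$$\mathbb ER^+-\mathbb ER^-=b,\qquad e^{-\theta h}\,\mathbb E[1-e^{-\theta R^+}]=\mathbb E[e^{\theta R^-}-1].$$

Given $D_{t+1}$, the variables $R_t^+$ and $R_t^-$ are the excesses of $\varepsilon_t$ and $-\varepsilon_t$ over thresholds that are at least $-|b|\ge-1$. By log-concavity there is a constant $K$ with

$$\Pr(\pm\varepsilon>s+x)\le Ke^{-x/K}\Pr(\pm\varepsilon>s)\qquad(s\ge-1,\ x\ge0).$$

The probability densities $\Pr(R^\pm>x)/\mathbb ER^\pm$ on $x\ge0$ therefore have uniformly exponential tails. Hence

$$\mathbb E[1-e^{-\theta R^+}]=\theta\int_0^\infty e^{-\theta x}\Pr(R^+>x)\,dx\sim\theta\,\mathbb ER^+,$$

and likewise $\mathbb E[e^{\theta R^-}-1]\sim\theta\,\mathbb ER^-$. So $\mathbb ER^-/\mathbb ER^+\to e^{-2\beta\kappa}$. By (A.4),

$$\frac{W(b,h)}{\sigma\sqrt\nu}\to\frac{\beta}{1-e^{-2\beta\kappa}},$$

which is the Brownian value in Łochowski and Miłoś (2013).

*Step 2: The limits of $J$ and $h$.* The objective in (6), divided by $\sigma\sqrt\nu$, is convex in $(\beta,\kappa)$. By Step 1 it converges on a dense subset of $\mathbb R\times(0,\infty)$ to

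$$G(\beta,\kappa)=\frac{A(\beta\kappa)}{2\kappa}+\kappa,\qquad A(x)=x\coth x-(2\mu-1)x.$$

Finite convex functions that converge on a dense subset of an open convex set converge locally uniformly (Rockafellar, 1970, Theorem 10.8).

The function $A$ is positive, strictly convex, and coercive. Its minimizer is the $y$ of the theorem, and $A(y)=y^2/\sinh^2y$. So $G$ has a unique minimizer, with $\kappa^*=y/(\sqrt2\sinh y)$ and value $2\kappa^*$.

On the boundary of any small ball around this minimizer, the rescaled objectives eventually exceed their central value by a fixed margin. By convexity they do so outside the ball as well. Thus $J\sim2\kappa^*\sigma\sqrt\nu$, and points that minimize the rescaled objective up to $o(1)$ converge to the minimizer of $G$.

Theorem 2 now gives $\bar c^{\,\mathrm{null}}\sim2\kappa^*\sigma/\sqrt\nu$. By (A.5) and $e(a)\le J$, a perfect-foresight estimate minimizes (6) up to $\rho h\le\rho\,\bar c^{\,\mathrm{null}}=o(\sqrt\nu)$. Hence $h\sim\kappa^*\sigma/\sqrt\nu$.

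*Step 3: Observed current shocks.* Fix $\eta>0$. Take a perfect-foresight estimate for the data $(\mu,\nu')$, where $\nu'=(1+\eta)\nu$. Denote its plan by $a'$, its value of incumbency by $D'$, and the cost from Lemma 2 by $c'=k_0+k_1$. By Step 2 and Section A.5,

$$c'\sim2\kappa^*\sigma/\sqrt{\nu'},\qquad e(a')\ge(\nu'-\rho)c'.$$

Give the firm the signals $(\varepsilon_t,D'_t)$. Its information at $t$ is contained in the information of Lemma 2 at $t+1$, so $\mathbb E_tZ_{t+1}\in[-k_0,k_1]$. Lemma 3 supplies $(\alpha,c)$ and an optimal plan $a$ that fits the true data $(\mu,\nu)$. By (A.6) and $Z_t=\varepsilon_t+\delta Z_{t+1}$,

$$e(a)\le\mathbb E[|\varepsilon_t|;\Delta a_t\ne0]+(\nu+\rho)c'.$$

The first term is $O(\nu\ln(1/\nu))=o(\sqrt\nu)$. The plan $a'$ is available to this firm and has the same $\mu$. Lemma 1(ii) therefore gives

$$c(\eta\nu+\rho)\ge e(a')-e(a)\ge(\eta\nu-2\rho)c'-o(\sqrt\nu).$$

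It follows that $\liminf\sqrt\nu\,\bar c^{\,\mathrm{own}}\ge2\kappa^*\sigma/\sqrt{1+\eta}$. Let $\eta\to0$ and use $\bar c^{\,\mathrm{own}}\le\bar c^{\,\mathrm{null}}$. ∎

### A.7 Proof of Theorem 4

Write $Q=u_Z(\nu/\rho)+u_{-Z}(\nu/\rho)$. Since $h\le\bar c^{\,\mathrm{own}}\le\bar c^{\,\mathrm{null}}$, it suffices to bound $\bar c^{\,\mathrm{null}}$ above and $h$ below.

*Step 1: Quantiles.* The variable $Z$ is log-concave with mean zero. Thus $x\mapsto u_Z(e^{-x})$ is increasing, concave, and nonnegative at $x=1$. For $1<x\le x'$, it follows that

$$1\le\frac{u_Z(e^{-x'})}{u_Z(e^{-x})}\le\frac{x'-1}{x-1}.$$

This has two consequences as $s\to0$, both uniform in $\delta$. First, $u_Z(s')\sim u_Z(s)$ whenever $s'/s$ stays bounded away from zero and infinity. Second, $\mathbb E[Z^j\mid Z>u_Z(s)]\sim u_Z(s)^j$ for $j=1,2$. The latter holds because the conditional law of $Z$ is that of $u_Z(se^{-E})$, with $E$ standard exponential.

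A union bound applied to $Z_t=Z^n_t+\delta^nZ_{t+n}$ gives, uniformly in $n$,

$$u_{Z^n}(s)\ge u_Z(2s)-\delta^nu_Z(s)=(1-\delta^n-o(1))\,u_Z(s).\tag{A.7}$$

The same statements hold for $-Z$.

*Step 2: Upper bound.* Fix $\eta\in(0,1)$. Let $s=\eta^2\nu/\rho$, $u=u_Z(s)>0$, and $\phi(z)=(z-u)^+$. Put

$$H_t=\mathbb E[\phi(Z_t)\mid(\varepsilon_j)_{j>t}],\qquad m_t=\phi(Z_t)-H_t,\qquad d_t=H_t-\phi(Z_{t+1}).$$

Jensen's inequality gives $H_t\ge\phi(\delta Z_{t+1})$. Also, $\phi(z)-\phi(\delta z)\le\rho z\,1\{z>u\}$ and $\mathbb Ed_t=0$. By Step 1, eventually

$$\mathbb Ed_t^+=\mathbb Ed_t^-\le\rho\,\mathbb E[Z;Z>u]\le2\eta^2\nu u,$$

$$\mathbb Em_t^2\le\mathbb E[\phi(Z)^2-\phi(\delta Z)^2]\le2\rho\,\mathbb E[Z^2;Z>u]\le4\eta^2\nu u^2.$$

For any plan with turnover $\nu$, Lemma 4 then yields

$$\mathbb E[\Delta a_t\phi(Z_t)]=\mathbb E[a_t(m_t+d_t)]\le5\eta\nu u.$$

The same argument applies to $-Z$ and $1-a$, with $u'=u_{-Z}(s)$. What remains of $Z$ is its truncation to $[-u',u]$, which contributes at most $\nu(u+u')$ to $\mathbb E[\Delta a_tZ_t]$. By Theorem 1,

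$$\bar c^{\,\mathrm{null}}\le(1+5\eta)(u+u')\sim(1+5\eta)Q.$$

*Step 3: Lower bound.* Fix $\eta\in(0,1)$ and let $n=\lceil\ln(1/\eta)/\rho\rceil$, so that $\delta^n\le\eta$. Put $b_n=b(1-\delta^n)/\rho$, and consider the perfect-foresight plan on the block $t,\dots,t+n-1$.

If the plan is inactive throughout the block, then $Y_j\le h$ and $D_j\ge Y_j$ there. Iterating (5) gives $Z^n_t\le h-b_n$. If it is active throughout, then $Y_j\ge0$ and $D_j\le Y_j$, which gives $-Z^n_t\le b_n+\delta^nh$.

Let $\omega=\min\{\mu,1-\mu\}/2$ and $k=\lfloor\omega/(n\nu)\rfloor$. The plan is inactive on $k$ consecutive blocks with probability at least $1-\mu-kn\nu\ge\omega$. Shocks in different blocks are independent, so $\Pr(Z^n\le h-b_n)^k\ge\omega$. Thus $h-b_n\ge u_{Z^n}(s)$ for $s=\ln(1/\omega)/k$, which is of exact order $\nu/\rho$. Likewise, $b_n+\delta^nh\ge u_{-Z^n}(s)$. Adding these inequalities and using (A.7),

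$$(1+\eta)h\ge(1-\eta-o(1))Q.$$

Letting $\eta\to0$ in Steps 2 and 3 completes the proof. ∎

### A.8 Proof of Corollary 1

Here $\mu=1/2$, $\nu=p/2$, and $\sigma=\pi/\sqrt3$. Replacing $(a,\varepsilon)$ by $(1-a,-\varepsilon)$ shows that the convex function $W(b,h)-b/2$ is even in $b$. We may therefore set $b=0$ in (6). For (5) with $b=0$ and $\delta=1$, we have $\mathbb ER^+=\mathbb ER^-=W(0,h)$ and

$$\sigma^2=\mathbb EY^2-\mathbb ED^2=2h\,\mathbb ER^++\mathbb E(R^+)^2+\mathbb E(R^-)^2.$$

Given $D_{t+1}$, each $R_t^\pm$ is the excess of a logistic variable over a threshold $s\ge0$. Its mean is $g(s)=\ln(1+e^{-s})$, and its second moment is $2\int_s^\infty g$. Since $g$ is log-concave, the ratio of the second moment to the mean decreases from $\pi^2/(6\ln2)<2.38$ at $s=0$ to $2$ at infinity. Therefore

$$\frac{\sigma^2}{2(h+2.38)}\le W(0,h)\le\frac{\sigma^2}{2(h+2)}.$$

Minimizing $h+W(0,h)/\nu$ over $h\ge0$, and noting that $\sigma/\sqrt p>2$, gives $2\sigma/\sqrt p-2.38\le J/\nu\le2\sigma/\sqrt p-2$. ∎

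### A.9 Proof of Theorem 5

Given all review dates, the messages are independent, and their law does not depend on the block lengths. Counting "no review" as a signal, the signals are therefore i.i.d., with $\Pr(+)=p$ and $\Pr(-)=q$. The plan is thus the stated Markov chain. The time $N$ from $t$ to the next review is independent of $\mathcal F_t$, with $\Pr(N=n)=r(1-r)^{n-1}$.

Condition on $\mathcal F_t$ and all review dates. Suppose the current block began at $t-j$ and $N=n$. Shocks in later blocks have conditional mean zero. The current message is determined by $Z^j_{t-j}+\delta^jZ^n_t$, whose first term is zero or is log-concave and independent of $Z^n_t$. By the monotone likelihood ratio property, the conditional mean of $Z^n_t$ is nondecreasing in this sum. It is therefore lowest after $-$ and highest after $+$.

These two messages have probabilities $q/r$ and $p/r$. So the conditional mean of $Z_t$ always lies in

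$$\left[-\mathrm{ES}_{q/r}(-Z^n),\ \mathrm{ES}_{p/r}(Z^n)\right],$$

and when $j=0$ the messages $-$ and $+$ attain the endpoints. Averaging over $N$ verifies the conditions of Theorem 1(ii) with $k_0+k_1=C(r)$.

In the regime of Theorem 3, take $r=p+q=\nu/(\mu(1-\mu))$, so that $p/r=\mu$ and $q/r=1-\mu$. Let $S_n$ be the undiscounted sum of the shocks in $Z^n$. The functional $\mathrm{ES}_s$ is $(1/s)$-Lipschitz in $L^1$, and $\mathbb E|Z^n-S_n|\le\sigma\rho n^{3/2}$. Replacing $Z^n$ by $S_n$ therefore changes $C(r)$ by $O(\rho r^{-3/2})=o(r^{-1/2})$. By the central limit theorem and uniform integrability,

$$\mathrm{ES}_\mu(S_n)+\mathrm{ES}_{1-\mu}(-S_n)\sim\frac{\sigma\sqrt n\,e^{-z^2/2}}{\sqrt{2\pi}\,\mu(1-\mu)}.$$

The formula follows from $\mathbb E\sqrt N\sim\sqrt\pi/(2\sqrt r)$.

In the regime of Theorem 4, fix $\eta\in(0,1)$ and take $r=\eta\rho$, which eventually exceeds $p+q$. Then $\mathbb E\delta^N\le r/\rho=\eta$. Since $\mathrm{ES}_s(X)\ge u_X(s)$, (A.7) gives $C(r)\ge(1-\eta-o(1))Q$. Finally, $C(r)\le\bar c^{\,\mathrm{null}}\sim Q$ for every admissible $r$. ∎

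### A.10 Proof of Theorem 6

(i) Let $U_i$ be firm $i$'s expected flow payoff. By stationarity, its continuation value has mean $U_i/\rho$. Staying out forever yields zero. Staying in forever yields at least $\alpha_i/\rho-c_i$ on average, whatever rivals and signals do afterward. Hence $U_i\ge0$ and $U_i\ge\alpha_i-\rho c_i$, so $U_i\ge\mu_i\alpha_i-\rho c_i$. On the other hand, (6) gives $U_i\le\mu_i\alpha_i+\Gamma_i+J_i-c_i\nu_i$. Combining the two proves the claim.

(ii) Give each firm the signals of Theorem 5 for $(p_i,q_i,r_i)$, independently across firms, and the corresponding $\alpha_i$. Let an inactive firm enter on $+$ with probability $p_i(x)/p_i$, and let an active firm exit on $-$ with probability $q_i(x)/q_i$. Otherwise the firm does not switch. Signals are independent across firms and dates, so these strategies generate the given chain.

With $\gamma_i=0$, rivals' actions do not affect firm $i$'s payoff. Given its own signals, they also reveal nothing about its shocks or future signals. The proof of Theorem 1(ii) therefore applies after every history. Not switching is always optimal, and the firm is indifferent wherever it randomizes. ∎
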